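# THE PRICE OF CAUSAL DENOISING: FROM BATCH SELECTION TO A NEAR-LINEAR LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal denoiser updates every position of a sequence in one forward pass, so a good schedule or corrector might generate $H$ positions in far fewer than $H$ passes. We prove that this is impossible in general. For every $\varepsilon>0$, we construct targets on which every sampler needs $\Omega(H/\log^3H)$ passes, even when the denoiser's loss is within a factor $1+\varepsilon^2$ of optimal at every input. The sampler may choose all inputs and per-position noise levels adaptively and may compute without limit. With fewer passes, its total variation error tends to one. A bidirectional denoiser of the same accuracy samples the same targets in a constant number of passes. Together with recent upper bounds, this determines the worst-case cost of causal denoising at inverse-polynomial accuracy: it is $\widetilde\Theta(H)$ passes, against $\widetilde O(\sqrt H)$ for bidirectional denoising. Generating one position at a time is therefore optimal up to logarithmic factors.

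## 1 INTRODUCTION

Streaming video models often use causal denoisers, in which each position reads only itself and earlier positions. Diffusion Forcing trains such a model with a separate noise level at each position (Chen et al., 2024). Later positions can then be denoised while their context is still noisy, an option used by systems such as HiAR (Zou et al., 2026). How many forward passes can this freedom save if the output must have the right distribution?

Anonymous (2026) studies this question for Gaussian targets and the causal flow. That work characterizes the exact schedules, shows that conditional scales affect the error of a batch, and selects batches accordingly. It also gives a two-position example in which doubling the velocity removes the error. This leaves open whether the obstruction belongs to the denoiser or only to one way of using it. For bidirectional denoisers, a better sampler makes a large difference: Chen et al. (2026b) recently reduced the worst-case number of passes from $\widetilde O(H)$ to $\widetilde O(\sqrt H)$.

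Ruling out a similar improvement for causal denoisers faces two difficulties. One pass returns $H$ accurate predictions, so its size alone does not limit the sampler's progress. Moreover, a noisy prefix makes the denoiser average over exponentially many histories, which can carry a sampler past positions it has not generated.

We address both difficulties by letting distant positions depend on finer scales of the past. Gaussian evidence cannot specify a fine digit of a value without nearly specifying its coarser digits. A sampler that postpones a coarse digit therefore postpones the finer ones as well. We make fine digits influence the future in large groups, so that guesses about a whole group are scored by a single number. Recovering postponed digits is then almost as slow as sequential generation.

The paper makes three contributions.

**A lower bound for all causal samplers.** No choice of batches, overlapping schedules, correctors or speculative steps reduces the worst-case cost below $\Omega(H/\log^3H)$ passes. The constant does not depend on the denoiser's accuracy.

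**A separation from bidirectional denoising.** The same targets need only a constant number of bidirectional passes. This gap is the largest possible up to logarithmic factors.

**The worst-case cost of causal generation.** Sequential generation matches the lower bound up to logarithmic factors. The square-root acceleration of bidirectional sampling has no causal counterpart.

## 2 BACKGROUND AND MOTIVATION

**Clean context forces waiting.** A predictor that accepts only completed prefixes admits no general parallel speedup (Anari et al., 2024). The natural hard example is a chain in which each position contains a random function of the preceding ones.

**Noisy context offers a shortcut.** Suppose each position holds a free symbol and a check on all earlier free symbols. A sampler can leave a long stretch as pure noise, then supply arbitrary clean values until about one history remains consistent. The denoiser continues from that history although the sampler does not know it. After many such jumps, the sampler can try to recover all skipped stretches together, since each has its own output positions that react to guesses. The clean-prefix argument does not control this behavior.

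**Existing Gaussian lower bounds do not isolate causality.** Xun & Price (2026) show that bidirectional sampling needs $\widetilde\Omega(\sqrt H)$ queries to scores that are accurate in mean square. At high accuracy, this is optimal up to factors logarithmic in the length and the required resolution (Chen et al., 2026b). A near-linear bound in that regime must use the causal restriction itself.

**The remaining question.** We need a target on which skipping context gives almost no advantage to any algorithm. Section 3 states the result. Section 4 gives the construction and the three steps of the proof. Complete proofs appear in Appendices A to D.

## 3 WHEN NO SAMPLER CAN AVOID WAITING

**Targets and denoisers.** Let $X\sim P$ on $\mathcal A^H$, where $\mathcal A\subset[0,1]$ is a known finite set with minimum spacing $\gamma$. An input is $z=(z_1,\dots,z_H)$, where $z_i=(\sigma_i,y_i)$ represents the observation

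$$X_i+\sigma_iG_i=y_i,\qquad G\sim\mathcal N(0,I).$$

We allow pure noise, $\sigma_i=\infty$, and clean values, $\sigma_i=0$ with $y_i\in\mathcal A$. An interpolation $\alpha_iX_i+b_iG_i$ takes this form after rescaling. Its velocity predictor is a known affine function of the input and the posterior mean.

A causal denoiser is a collection of measurable functions $\widehat m_i(z_{1:i})$. It is *$\varepsilon$-optimal* if

$$\mathbb E\big[(X_i-\widehat m_i)^2\mid z_{1:i}\big]\le(1+\varepsilon^2)\operatorname{Var}(X_i\mid z_{1:i})\tag{1}$$

for every $i$ and every input at which the posterior is defined. Equivalently, $\widehat m_i$ is within $\varepsilon$ posterior standard deviations of the posterior mean. For a bidirectional denoiser, replace $z_{1:i}$ by $z$. Condition (1) implies the usual mean-square score guarantee (Appendix D). It also requires accuracy at inputs that are unlikely during training.

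**Samplers.** A pass returns all $H$ outputs for one input. A sampler is any randomized algorithm that makes adaptive passes and returns a sequence, whose law we call $Q$. It knows the family of possible targets and has unlimited computation.

**Theorem 3.1 (Causal and bidirectional passes).** Let $J,k\ge2$ be integers with $n=(J+1)k^{J-1}<H$. Let $0<\delta<1$ and $0<\varepsilon\le\delta/100$. There are an alphabet with

$$\log(1/\gamma)=O\big(J^3\log n+J\log(1/\varepsilon)\big)$$

and a family $\mathcal P$ of full-support targets on $\mathcal A^H$ with the following properties.

1. For every sampler making at most $n/(500kJ^3)$ passes, some $P\in\mathcal P$ and some $\varepsilon$-optimal causal denoiser for $P$ give $\mathrm{TV}(Q,P)\ge1-1/n$.
2. One sampler, making $O(\delta^{-1}\log(2/\delta))$ passes in two parallel rounds, gives $\mathrm{TV}(Q,P)\le\delta$ for every $P\in\mathcal P$ and every $\varepsilon$-optimal bidirectional denoiser for $P$.

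The number of scales $J$ trades resolution against the strength of the bound.

**Corollary 3.2 (Two resolutions).** For large $H$, the separation holds with $n=\Theta(H)$ and either of the following causal lower bounds.

1. $\Omega(H/\log^3H)$ passes, with $\log(1/\gamma)=O(\log^4H+\log H\log(1/\varepsilon))$.
2. $\Omega_a(H^{1-a})$ passes for any fixed $a>0$, with $1/\gamma\le(H/\varepsilon)^{O_a(1)}$.

**Corollary 3.3 (Worst-case cost).** Fix $a\ge2$ and let $\varepsilon=H^{-a}$. Consider all targets on alphabets with $\log(1/\gamma)\le\log^5H$, and require total variation error at most $1/10$. The optimal worst-case number of causal passes is $\widetilde\Theta(H)$. With a bidirectional denoiser it is $\widetilde O(\sqrt H)$.

Tildes hide powers of $\log H$. Both upper bounds in Corollary 3.3 follow from Chen et al. (2026b); the matching causal lower bound is new. In particular, a plan with polylogarithmically many steps per batch can have only polylogarithmic average batch width on these targets.

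The lower bound also applies under the usual early-stopping convention. A sample from $P*\mathcal N(0,s^2I)$ with $s\le\gamma/H$ rounds to a sample from $P$ with error $o(1)$.

## 4 FROM SEPARATED SCALES TO A HARD TARGET

### 4.1 Later positions read finer digits

Let $q$ be the least power of two with $q\ge\max\{n^{32(J+1)^2},1/\varepsilon\}$. Let $R$ be the least power of two with $R\ge5/\delta$. Then $R\ge8$, $R$ divides $q$, and $\varepsilon\le1/(10R)$. Define

$$\mathcal A=\Big\{\sum_{j=0}^Ja^jq^{-6j-1}:a^j\in\{0,\dots,q-1\}\Big\},\qquad\gamma=q^{-6J-1},\qquad\eta=\gamma^3.\tag{2}$$

Superscripts on elements of $\mathcal A$ index digits. We call $a^0$ the *check digit* and the others *free digits*. A *level-$j$ cell* consists of all points with given digits $0,\dots,j$. These cells lie in disjoint intervals, with

$$\text{diameter}\le2q^{-6j-6},\qquad\text{distance between cells}\ge\tfrac12q^{-6j-1}.\tag{3}$$

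For $l\le n$, digit $j$ of position $l$ is *released* at position

$$e(l,0)=l,\qquad e(l,j)=k^{j-1}\lceil l/k^{j-1}\rceil\quad(1\le j\le J).\tag{4}$$

Thus $l=e(l,0)=e(l,1)\le\cdots\le e(l,J)\le n$. The *burst* $\beta_i(x)$ is the tuple of free digits released at $i$.

The histories $v_i(x)=(\beta_1(x),\dots,\beta_i(x))$ form a rooted tree of depth $n$. Give each node $v$ a label $F(v)\in\{0,\dots,q-1\}$. The checks are

$$x_i^0=F(v_{i-1}(x))\quad(1\le i\le n),\qquad\lfloor Rx_{n+1}^0/q\rfloor=\lfloor RF(v_n(x))/q\rfloor.\tag{5}$$

A prefix in $\mathcal A^n$ is *valid* if it satisfies the first $n$ checks. Let $P_h$ be uniform on the sequences in $\mathcal A^H$ satisfying the first $h$ checks. The target is

$$P^F=\eta\sum_{h=0}^nP_h+\big(1-(n+1)\eta\big)P_{n+1}.\tag{6}$$

Almost all its mass satisfies every check. The small components provide an explanation for inputs that fail a check.

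### 4.2 Gaussian evidence resolves coarse digits first

Let $\pi=\pi_1\otimes\cdots\otimes\pi_n$ be a product law on $\mathcal A^n$. A node $v$ of depth $i$ specifies the free digits released by $i$. The labels of its proper ancestors specify the first $i$ check digits. Together they define a product of cells $B_1(v)\times\cdots\times B_i(v)$. Put

$$W(v)=q^i\prod_{l\le i}\pi_l(B_l(v)),\qquad Z_i=\sum_{|v|=i}W(v),\qquad Z_0=1,$$

$$M_i(d;\pi)=\frac\eta q\sum_{h\le i}Z_h+\big(1-(i+1)\eta\big)\sum_{|v|=i,\ F(v)=d}W(v).\tag{7}$$

When the $\pi_l$ are the normalized likelihoods of an input, $M_i$ determines the predictive law of position $i+1$.

Call a law on $\mathcal A$ *focused* if every point has mass at least $e^{-2q}$ and, at each level $j<J$, its mass function is constant on all but at most two cells. In the *focused game*, a query is a product of $n$ focused laws. The answer is

$$\big(\log M_i(d;\pi)+\zeta_{i,d}\big)_{0\le i\le n,\ 0\le d<q}.\tag{8}$$

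The $\zeta_{i,d}$ are fresh independent variables with density proportional to $e^{-q^3|\zeta|}$ on $[-q^{-2},q^{-2}]$.

**Proposition 4.1 (Reduction to focused queries).** For every $F$ there is a distribution over $\varepsilon$-optimal causal denoisers for $P^F$ with the following property. Any $N$ adaptive passes of a denoiser drawn from it can be simulated exactly with $N$ focused queries, by a procedure that does not know $F$.

**Proof idea.** Consider a cell containing neither of the two alphabet points that neighbor $y_i$. If the Gaussian likelihood varies appreciably inside it, then (3) makes its likelihood negligible. We can therefore flatten every such cell (Appendix A). □

### 4.3 Postponed digits are expensive to recover

**Theorem 4.2 (Hardness of the focused game).** Let the labels of $F$ be independent and uniform. A player making $N\le n/(500kJ^3)$ focused queries outputs a valid prefix with probability at most $2q^{-n/(2J+2)}\le2/q$.

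**Proof idea.** Condition on a given prefix being valid, an event of probability $q^{-n}$. We reproduce the interaction from independent randomness and a short advice string.

The advice tracks how far along this prefix the answers are sensitive. Behind that frontier, all but $kJ$ bursts can be reconstructed. Each remaining burst affects a query through one weight and one pointer.

Reconstruction requires advice for a digit only if no query has focused on its cell by the time the frontier passes the next finer digit. In that case the query is uniform on the finer digit, which reduces the prefix's weight by a further factor $q$. The $n$ checks can compensate for a total loss of only about $q^n$. Each position needs at most $J$ digits of advice, so at most a fraction $J/(J+1)$ of the loss turns into advice. The advice thus has about $nJ/(J+1)$ digits, too few to account for $n$ checks (Appendix B). □

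### 4.4 A bidirectional denoiser reads the skipped positions

Let $V$ be the set of sequences satisfying all checks, and put $b=k^{J-1}$. Call positions $1,\dots,b$ the *head* and the others the *tail*. A sequence in $V$ is *isolated* if no other member has its tail. Call $F$ *good* if at least a fraction $1-2/R$ of $V$ is isolated, and set $\mathcal P=\{P^F:F\text{ is good}\}$.

**Proposition 4.3 (A constant number of bidirectional passes).** A uniform $F$ is good with probability at least $1/2$. The family $\mathcal P$ satisfies part 2 of Theorem 3.1.

**Proof idea.** A uniform tail has a unique completion with probability about $1/R$. One bidirectional pass reveals its head, and a second verifies the result (Appendix C). □

## 5 CONCLUSION

In the worst case, a causal denoiser needs nearly one pass per position, regardless of how it is used. Large savings require assumptions on the target or a different form of access to it.

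One such change is simple. Train the causal denoiser on the repeated sequence $(X,X)$ and set the second copy to pure noise. Its last $H$ outputs then form an $\varepsilon$-optimal bidirectional denoiser, so the $\widetilde O(\sqrt H)$ bound applies. This uses the repetition idea of Springer et al. (2024), and it gives up streaming.

The lower bound has three limits.

- **It counts black-box passes.** With $B$ passes per round it gives $\Omega(H/(B\log^3H))$ rounds. It does not restrict arbitrarily wide batches of queries or access to network weights.
- **It requires $\varepsilon>0$.** The target depends on $\varepsilon$, and its finest scale is smaller than $\varepsilon$. We do not prove a bound for exact real-valued outputs.
- **It concerns total variation.** It makes no claim about errors visible at a fixed coarse resolution.

## REFERENCES

Nima Anari, Ruiquan Gao, and Aviad Rubinstein. Parallel sampling via counting. In *STOC*, 2024.

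Nima Anari, Carlo Baronio, CJ Chen, Alireza Haqi, Frederic Koehler, Anqi Li, and Thuy-Duong Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

Anonymous. Parallel causal denoising: From exactness to batch selection. Submission to ICLR 2027, 2026.

Boyuan Chen, Diego Martí Monsó, Yilun Du, Max Simchowitz, Russ Tedrake, and Vincent Sitzmann. Diffusion forcing: Next-token prediction meets full-sequence diffusion. In *NeurIPS*, 2024.

Fan Chen, Sinho Chewi, Constantinos Daskalakis, and Alexander Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.

Fan Chen, Sitan Chen, Sinho Chewi, Jianfeng Lu, Liye Wang, and Matthew S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026b.

Sitan Chen and Liye Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

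Bram Cohen and Krzysztof Pietrzak. Simple proofs of sequential work. In *EUROCRYPT*, 2018.

Rosario Gennaro and Luca Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. In *FOCS*, 2000.

Yiwen Kou and Yimeng Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

Russell Lyons, Robin Pemantle, and Yuval Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23(3), 1995.

Jacob Mitchell Springer, Suhas Kotha, Daniel Fried, Graham Neubig, and Aditi Raghunathan. Repetition improves language model embeddings. arXiv:2402.15449, 2024.

Zhiyang Xun and Eric Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

Kai Zou, Dian Zheng, Hongbo Liu, Tiankai Hang, Bin Liu, and Nenghai Yu. HiAR: Efficient autoregressive long video generation via hierarchical denoising. arXiv:2603.08703, 2026.

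## A WHY FOCUSED QUERIES SUFFICE

We prove Proposition 4.1. Throughout the appendices, numerical estimates use $n\ge2(J+1)\ge6$ and $q\ge n^{288}$. Logarithms are natural.

### A.1 The causal posterior

Let $\lambda_l(a)\propto\exp(-(a-y_l)^2/(2\sigma_l^2))$ be the likelihood normalized on $\mathcal A$. It is uniform when $\sigma_l=\infty$ and a point mass when $\sigma_l=0$.

Under $P_h$, positions can be drawn in order. Free digits are uniform, and each check digit is uniform subject to its check, if that check is imposed. Hence, for $i\le n$, the first $i$ positions have density

$$q^{\min(h,i)}\,\mathbf 1\{\text{the first }\min(h,i)\text{ checks hold}\}$$

relative to the uniform law. Its integral against $\lambda$ is $Z_{\min(h,i)}$, evaluated at $\lambda$.

For $i<n$, the next check digit is uniform if $h\le i$ and equals $F(v_i)$ otherwise. Summing the components of (6) gives

$$\Pr(X_{i+1}=a\mid z_{1:i+1})\propto M_i(a^0;\lambda)\,\lambda_{i+1}(a).\tag{9}$$

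For $i=n$, replace $M_n(a^0;\lambda)$ by the sum of $M_n(d;\lambda)$ over $d$ with $\lfloor Rd/q\rfloor=\lfloor Ra^0/q\rfloor$. Positions after $n+1$ are independent and uniform, so their posteriors do not involve $F$.

Formula (7) can also be written as

$$M_i(d;\pi)=\sum_{a\in\mathcal A^i}\kappa_{i,d}(a)\prod_{l\le i}\pi_l(a_l),\qquad\eta/q\le\kappa_{i,d}(a)\le q^n,\tag{10}$$

where the coefficients do not depend on $\pi$.

### A.2 Flattening a likelihood

**Lemma A.1 (Focused approximation).** There is a measurable map from inputs $(\sigma,y)$ to a finite set of focused laws such that the image $\pi$ and the likelihood $\lambda$ satisfy

$$\left|\log\frac{\pi(a)}{\max\{\lambda(a),e^{-q}\}}\right|\le3q^{-3}\qquad(a\in\mathcal A).\tag{11}$$

**Proof.** Let $a_-$ be the largest point of $\mathcal A$ at most $y$, and $a_+$ the smallest point above $y$, when they exist. Call a cell *far* if it contains neither point. At each level all but at most two cells are far, and subcells of far cells are far.

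We claim that on a far cell, either $\log\lambda$ varies by at most $q^{-3}$ or $\lambda\le e^{-q}$ throughout. This is immediate for $\sigma\in\{0,\infty\}$. Otherwise, consider a far level-$j$ cell with extreme points $u\le u'<a_-$; the other side is symmetric. By (3), the variation $o$ of $\log\lambda$ on this cell satisfies

$$o\le2q^{-6j-6}\,\frac{y-u}{\sigma^2}.$$

Also $y-u\le2(y-u')$, so

$$\log\frac{\lambda(a_-)}{\lambda(u')}=\frac{(a_--u')(2y-a_--u')}{2\sigma^2}\ge\frac{q^{-6j-1}(y-u)}{8\sigma^2}\ge\frac{q^5o}{16}.$$

If $o>q^{-3}$, then $\lambda\le e^{-q^2/16}\le e^{-q}$ on the cell. This proves the claim.

Start with $\max\{\lambda,e^{-q}\}$ and replace it by its maximum on each maximal far cell. Round every value up to an integer power of $\exp(q^{-3})$, then normalize. The first two steps increase each value by a factor at most $\exp(2q^{-3})$. The normalizer lies between $1$ and $\exp(2q^{-3})(1+|\mathcal A|e^{-q})\le\exp(3q^{-3})$. This proves (11).

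The resulting law is constant on far cells and has all masses at least $e^{-2q}$. Before normalization its values lie in a fixed finite set. □

### A.3 The denoiser

Apply Lemma A.1 at each position. Raising the likelihoods to $\max\{\lambda_l,e^{-q}\}$ increases the sum in (10) by at most

$$q^n\big((1+|\mathcal A|e^{-q})^n-1\big)\le2nq^{n+J+1}e^{-q}\le q^{-3}\cdot\eta/q.$$

Since $M_i\ge\eta/q$, (11) gives

$$|\log M_i(d;\pi)-\log M_i(d;\lambda)|\le(3n+1)q^{-3}\le q^{-2}.\tag{12}$$

There are finitely many tuples $(i,\pi_1,\dots,\pi_i,d)$. Draw one independent variable $\zeta$ for each, with the law in (8), and fix these values. Define $\widehat m_{i+1}$ as the mean of (9), or its stated variant for $i=n$, after replacing $M_i(d;\lambda)$ by $M_i(d;\pi)e^\zeta$. Use exact posterior means after position $n+1$. This is a fixed causal denoiser.

By (12), the ratio $w$ of the modified posterior to the true posterior satisfies $|\log w|\le4q^{-2}$. If $m$ is the true posterior mean and $\mathrm{sd}$ its standard deviation, then

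$$|\widehat m_{i+1}-m|=\big|\mathbb E[(X_{i+1}-m)(w-1)\mid z_{1:i+1}]\big|\le\big(e^{4/q^2}-1\big)\,\mathrm{sd}\le\varepsilon\,\mathrm{sd}.$$

Thus every realization is $\varepsilon$-optimal.

To simulate a pass, submit $\pi$ to the focused game. Use the new answer for each tuple not seen before, and the stored answer for each repeated tuple. This reveals the independent variables $\zeta$ when they are first needed, so it has exactly the required law. □

## B PROOF OF THE QUERY LOWER BOUND

We prove Theorem 4.2. By averaging over its seed, assume that the player is deterministic. We may also assume that it makes exactly $N\le n$ queries, outputs an element of $\mathcal A^n$, and behaves legally on every real-valued transcript. A transcript $\rho$ then determines the queries $\pi^1,\dots,\pi^N$ and the output $x(\rho)$.

### B.1 Planting a valid prefix

A fixed $x\in\mathcal A^n$ is valid with probability $q^{-n}$. We represent the conditional law of $F$ using randomness that does not depend on $x$.

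For each $1\le i\le n$ and each possible value $\beta$ of burst $i$, let $T_{i,\beta}$ be a copy of the subtree rooted at a node of depth $i$. Label all these trees independently and uniformly. The *environment* $E$ consists of these trees and one further uniform label.

Given $x$, write $v_i=v_i(x)$ and $\beta_i=\beta_i(x)$. Define $F^x$ as follows.

- Label $v_i$ by $x_{i+1}^0$ for $i<n$, and give $v_n$ the further label.
- Attach $T_{i,\beta}$ at child $\beta$ of $v_{i-1}$ for every $\beta\ne\beta_i$.

Then $F^x$ has the law of $F$ conditioned on $x$ being valid. We call the unused tree $T_{i,\beta_i}$ the *spare tree* at $i$. Let $g_x(\rho\mid E)$ be the transcript density under $F^x$. Summing over $x$ gives

$$\Pr(\text{valid output})=q^{-n}\,\mathbb E_E\int g_{x(\rho)}(\rho\mid E)\,d\rho.\tag{13}$$

Let $S_{l,j}$ be the level-$j$ cell containing $x_l$, with $S_{l,-1}=\mathcal A$. Fix a query $\pi$. For a node $u\in T_{i,\beta}$ of depth $h$, define

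$$\omega_i(u)=q^{h-i+1}\prod_{l<i}\pi_l\big(B_l(u)\mid B_l(v_{i-1})\big)\prod_{l=i}^h\pi_l(B_l(u)).\tag{14}$$

The cells are those obtained by attaching $T_{i,\beta}$ at child $\beta$ of $v_{i-1}$. This definition includes the spare tree. For the other trees, $\omega_i(u)=W(u)/W(v_{i-1})$.

The quantity (14) depends on $x$ only through $x_i^0$ and the conditional laws, under $\pi_l$, of digits $j+1,\dots,J$ given $S_{l,j}$. We call these the *refinement laws*. A refinement law is uniform whenever $\pi_l$ is constant on its cell.

Put $\Lambda_n=1$ and

$$\Lambda_i=1+\sum_\beta\sum_{u\in T_{i+1,\beta}}\omega_{i+1}(u)\qquad(0\le i<n).$$

**Lemma B.1 (Fresh subtrees).** Fix a query, a value of $x_{i+1}^0$ if $i<n$, and arbitrary probability laws as refinement laws. Averaging over the trees $T_{i+1,\beta}$ gives $\mathbb E\Lambda_i\le(n+1)q$.

**Proof.** Assume $i<n$. Conditional probabilities sum to one over the values of a burst. The total of $\omega_{i+1}$ at depth $i+1$ is therefore $q\,\pi_{i+1}(S_{i+1,0})\le q$.

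The children of a node $u$ of depth $h<n$ have total weight

$$\omega_{i+1}(u)\;q\,\pi_{h+1}\{a:a^0=F(u)\}.$$

The label $F(u)$ is uniform and independent of $\omega_{i+1}(u)$, so the multiplier has mean one. Each depth thus contributes at most $q$ in expectation. □

### B.2 The frontier and the cost of postponed digits

Fix $x$, $E$ and a transcript. Weights refer to $F^x$ and to the query under discussion. Set

$$\theta=\eta q^{-8},\qquad Z_h^*=\max_{h'\le h}Z_{h'}.$$

*Branch $i$* consists of $v_i$ and the subtrees at its children other than $v_{i+1}$. Branches $0,\dots,n$ partition the tree. A branch is *visible* to a query if, at some depth $h$, its nodes have total weight greater than $\theta Z_h^*$. Branch $0$ is always visible.

The *frontier* $f_t$ is the largest index of a branch visible to one of the first $t$ queries, with $f_0=0$. Define two times, with value $\infty$ if the event never occurs.

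- For $0\le j\le J$, $\operatorname{act}(l,j)$ is the first $t$ with $f_t\ge e(l,j)$.
- For $0\le j<J$, $\operatorname{mark}(l,j)$ is the first $t$ at which $\pi_l^t$ is not constant on $S_{l,j}$.

If $\operatorname{act}(l,j)=t<\infty$, put

$$p(l,j)=\pi_l^t(S_{l,j}\mid S_{l,j-1}).$$

Let $r(l,j)$ be the rank of $x_l^j$ when the $q$ possible digits are sorted by decreasing probability under this conditional law. All ties are broken in a fixed order. Then $r(l,j)\le\min\{q,1/p(l,j)\}$.

A digit $(l,j)$ with $j<J$ is *paid* if

$$\operatorname{act}(l,j+1)<\operatorname{mark}(l,j).$$

In particular, both it and the next finer digit have finite activation times. Let $r$ be the product of the ranks of all paid digits.

**Lemma B.2 (Paid digits require heavy subtrees).** Let $\Lambda^t$ be $\Lambda_{f_t}$ evaluated at query $t$. Then

$$\prod_{t:f_t>f_{t-1}}\Lambda^t\ \ge\ \theta^Nq^{-n}r^{(J+1)/J}.\tag{15}$$

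**Proof.** Suppose $f_t>f_{t-1}$. Branch $f_t$ is visible to query $t$ at some depth $h\ge f_t$. Its weight there is at most $W(v_{f_t})\Lambda^t$. Hence

$$W(v_{f_t})\Lambda^t>\theta Z_h^*\ge\theta W(v_{f_{t-1}}).$$

Factoring the cell probabilities digit by digit gives

$$\frac{W(v_{f_t})}{W(v_{f_{t-1}})}=q^{f_t-f_{t-1}}\prod_{\operatorname{act}(l,j)=t}p(l,j).$$

Multiplying over $t$, the left side of (15) is at least $\theta^Nq^{-n}\prod1/p(l,j)$, where the product runs over all digits with finite activation time.

Fix a position $l$ with a paid digit, and let $r_l$ be the product of its paid ranks. At most $J$ of its digits are paid, so $r_l\le q^J$. Let $j$ be its largest paid level. Digit $(l,j+1)$ is not paid. When it is activated, the query is constant on $S_{l,j}$, so $p(l,j+1)=1/q$. Therefore

$$\prod_{j':\operatorname{act}(l,j')<\infty}\frac1{p(l,j')}\ \ge\ qr_l\ \ge\ r_l^{(J+1)/J}.$$

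Positions without paid digits contribute at least one. Multiplying over $l$ proves (15). □

### B.3 Reproducing the answers from advice

A burst $i\le f_t$ is *open* at time $t$ if it contains a digit $(l,j)$ with $j=J$ or with $e(l,j+1)>f_t$. Otherwise it is *closed*.

There are $J+1$ bursts containing level-$J$ digits. For $1\le j<J$, a burst that is open because of level $j$ has an index divisible by $k^{j-1}$ in $(k^j\lfloor f_t/k^j\rfloor,f_t]$. There are at most $k-1$ such indices. The number of open bursts is thus at most

$$J+1+(J-1)(k-1)\le kJ.\tag{16}$$

The *advice* $\alpha$ for $(x,E,\rho)$ has five parts.

1. **Frontiers.** For each $t$, record $f_t$ and the label of $v_{f_t}$.
2. **Marks.** For each $l\le n$ and $j<J$, record $\operatorname{mark}(l,j)$. If it is finite, record which of that query's at most two nonconstant level-$j$ cells is $S_{l,j}$.
3. **Ranks.** Record $r(l,j)$ for each paid digit. Parts 1 and 2 determine which digits are paid.
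4. **Weights.** For each $t$ and each open burst $i$, record $\log(W(v_i)/W(v_{i-1}))$, rounded to a multiple of $\theta$.
5. **Pointers.** For each $t$, consider the open bursts $i$, and also $i=f_t+1$ if $f_t<n$. Give the nodes of $T_{i,\beta}$ weights $W(v_{i-1})\omega_i(u)$. If the spare tree has weight greater than $\theta Z_h^*$ at some depth $h$, record one such $h$ and the rank of $\beta_i$ when the trees are sorted by decreasing weight at depth $h$. Otherwise record "none".

The other trees in part 5 belong to $F^x$, so their total weight at depth $h$ is at most $Z_h$. The recorded rank is therefore at most $1+1/\theta$. The ratio in part 4 lies in $[e^{-2qn},q]$. Since $1/\theta=q^{18J+11}$, each weight or pointer has at most $q^{25J}$ possible values.

**Lemma B.3 (Simulation).** From $E$, the advice and queries $1,\dots,t$, one can compute $\Lambda^t$ exactly and compute positive numbers $\widehat M_i(d)$ with

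$$|\log\widehat M_i(d)-\log M_i(d;\pi^t)|\le5nq^{-7}\qquad\text{for all }i,d.\tag{17}$$

The only parts of $E$ that this computation reads are the trees $T_{i,\beta}$ with $i\le f_t+1$.

**Proof.** *Refinement laws.* If $\operatorname{mark}(l,j)\le t$, part 2 identifies $S_{l,j}$. Otherwise $\pi_l^t$ is constant on that cell. In both cases its refinement law is known.

*Digits.* We claim that $S_{l,j}$ is known whenever $j<J$ and $e(l,j+1)\le f_t$. Induct on $j$. If the digit is not paid, then $\operatorname{mark}(l,j)\le\operatorname{act}(l,j+1)\le t$, so part 2 gives the cell. If it is paid, its rank identifies it from the known cell $S_{l,j-1}$ and query $\operatorname{act}(l,j)\le t$.

Every closed burst is therefore known. Since $e(l,1)=l$, so are the check digits $x_l^0$ for $l\le f_t$. With part 1, this gives the labels of $v_0,\dots,v_{f_t}$.

*Weights.* Formula (14) now gives $\omega_i$ exactly for $i\le\min\{f_t+1,n\}$, and hence gives $\Lambda^t$. For a closed burst, $W(v_i)/W(v_{i-1})$ is $\omega_i$ at the root of the known tree $T_{i,\beta_i}$. For an open burst, part 4 approximates this ratio. We obtain $W(v_i)$ within a factor $e^{n\theta}$ for every $i\le f_t$.

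*Answers.* Form the collection consisting of $v_0,\dots,v_{f_t}$ and all trees $T_{i,\beta}$ with $i\le\min\{f_t+1,n\}$. Remove the spare tree at each closed burst. Also remove each spare tree identified by a pointer; the required ordering depends only on the exactly known $\omega_i$. Evaluate (7) on this collection with the computed weights, and call the result $\widehat M_i(d)$.

This collection omits at most $n$ branches, all invisible to query $t$. It retains at most $n$ spare trees, each with weight at most $\theta Z_h^*$ at every depth $h$. Before rounding weights, the total weight added or omitted at depth $h$ is thus at most $2n\theta Z_h^*$.

The coefficients in (7) satisfy $(i+1)\eta/q+1-(i+1)\eta\le1$. These changes therefore move $M_i(d;\pi^t)$ by at most $2n\theta Z_i^*$. Since $M_i(d;\pi^t)\ge\eta Z_i^*/q$, the relative change is at most $2nq^{-7}$. Rounding adds at most $n\theta$ to the error in the logarithm. This proves (17). □

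### B.4 Summing over the advice

Now fix any string $\alpha$ in the advice format, with nondecreasing frontiers. It need not come from a prefix. Define an experiment as follows.

Draw $E$ and run the player. Answer each query by the computation in Lemma B.3, adding independent untruncated Laplace noise of density $\frac12q^3e^{-q^3|\zeta|}$ to each logarithm. Abort if an instruction cannot be executed. Say that the experiment *succeeds* if it does not abort and its computed values satisfy (15), with $r=r(\alpha)$ the product of the ranks in part 3.

**Real transcripts are covered.** Fix $E$ and $\rho$, and take the advice for $(x(\rho),E,\rho)$. By Lemmas B.2 and B.3, its experiment succeeds along $\rho$. A transcript has at most $2n^2q$ entries, and truncating one Laplace variable removes mass $e^{-q}$. By (17), $g_{x(\rho)}(\rho\mid E)$ exceeds that experiment's density at $\rho$ by a factor at most

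$$\Big[(1-e^{-q})^{-1}\exp(5nq^{-4})\Big]^{2n^2q}\le2.$$

Substituting in (13) and summing over all possible advice gives

$$\Pr(\text{valid output})\le2q^{-n}\sum_\alpha\Pr(\text{experiment }\alpha\text{ succeeds}).\tag{18}$$

**Large ranks make success unlikely.** In experiment $\alpha$, the frontiers are fixed. Suppose $f_{t-1}<f_t<n$. Earlier answers read only trees with index at most $f_{t-1}+1\le f_t$. The trees $T_{f_t+1,\beta}$ are therefore independent of the earlier computation, the current query and the decoded refinement laws.

Lemma B.1 bounds the conditional expectation of $\Lambda^t$ by $(n+1)q$. The same bound is trivial when $f_t=n$. Counting the product in (15) as zero after an abort, its expectation is at most $((n+1)q)^N$.

Put $K=(n+1)q/\theta\le q^{25J}$. Markov's inequality and $\min\{1,s\}\le s^{J/(J+1)}$ give

$$\Pr(\text{experiment }\alpha\text{ succeeds})\le\min\Big\{1,\frac{K^Nq^n}{r(\alpha)^{(J+1)/J}}\Big\}\le\frac{K^Nq^{nJ/(J+1)}}{r(\alpha)}.\tag{19}$$

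**Counting.** For fixed parts 1 and 2, the sum of $1/r(\alpha)$ over part 3 is at most $(1+\log q)^{Jn}$. Part 2 has at most $(2n+1)^{Jn}$ values. By (16), parts 1, 4 and 5, together with $K^N$, contribute at most

$$q^{N(2+25J(2kJ+2))}\le q^{70kJ^2N}.$$

Combining (18) and (19),

$$\Pr(\text{valid output})\le2q^{-n/(J+1)}\;q^{70kJ^2N}\;\big[(2n+1)(1+\log q)\big]^{Jn}.\tag{20}$$

For $N\le n/(500kJ^3)$, the factor $q^{70kJ^2N}$ is at most $q^{n/(4J+4)}$. For the last factor, let $s=q^{1/(4(J+1)^2)}\ge n^8$. Since $4(J+1)^2\le n^2$ and $n\ge6$,

$$(2n+1)(1+\log q)\le3n\cdot2n^2\sqrt s\le s.$$

The last factor is therefore also at most $q^{n/(4J+4)}$. Thus (20) is at most $2q^{-n/(2J+2)}$, which is at most $2/q$ because $n\ge2J+2$. □

## C THE BIDIRECTIONAL SAMPLER

We prove Proposition 4.3. Since $|\mathcal A|^b=q^n$, there are $|\mathcal A|^Hq^{-n}$ tails. For every $F$, $|V|=|\mathcal A|^Hq^{-n}/R$. The number of tails is thus $R|V|$.

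**Most sequences are isolated.** Fix $x$ and condition on $x\in V$. Each choice of the head's free digits determines exactly one head satisfying the first $b$ checks. There are fewer than $q^{Jb}$ choices other than that of $x$.

Every head digit is released by position $b$. Each other head, followed by the tail of $x$, therefore has nodes different from those of $x$ at all depths $b,\dots,n$. These nodes depend only on free digits, so their labels remain independent and uniform. The remaining checks hold with probability $q^{-(n-b)}/R=q^{-Jb}/R$.

Hence $x$ fails to be isolated with conditional probability at most $1/R$. As $|V|$ is constant, the expected fraction of nonisolated sequences is at most $1/R$. By Markov's inequality, $F$ is good with probability at least $1/2$.

**The first pass proposes a head.** Fix a good $F$ and an $\varepsilon$-optimal bidirectional denoiser. Draw a uniform tail. Query it as clean, with a pure-noise head, and round the head outputs to $\mathcal A$.

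For isolated $x$, let $p_x$ be the posterior probability of a different head given its tail. Let $\nu_x$ be the mass that $\eta\sum_{h\le n}P_h$ gives this tail. Since $P^F(x)\ge1/(2|V|)$, we have $p_x\le2|V|\nu_x$. Isolated sequences have distinct tails, so

$$\frac1{|V|}\sum_{x\text{ isolated}}p_x\le2(n+1)\eta.$$

Each head output differs from the corresponding value of $x$ by at most $p_x+\varepsilon\sqrt{p_x}\le2\sqrt{p_x}$. Rounding recovers $x$ if $p_x<\gamma^2/16$. The isolated sequences violating this condition form at most a fraction $32(n+1)\gamma\le1/R$ of $V$. At least a fraction $1-3/R$ of $V$ is therefore recovered from its own tail.

**The second pass verifies the proposal.** Split $\mathcal A$ into $R$ groups according to $g=\lfloor Ra^0/q\rfloor$. Their means are $\mu_g=\mu_0+g/R$. Because $R$ is even, the mean of $\mathcal A$ is at least $1/(2R)$ from every $\mu_g$.

Query the proposal with position $n+1$ as pure noise and all others clean. If its prefix is invalid, the posterior at $n+1$ is uniform on $\mathcal A$. If its prefix is valid, component $P_{n+1}$ has posterior probability at least $1-(n+1)\eta$. The posterior mean is then within $(n+1)\eta$ of the mean of the group required by (5).

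Accept if the output at $n+1$ is within $1/(4R)$ of the mean of the group containing the proposed $x_{n+1}$. Since $\varepsilon+(n+1)\eta<1/(4R)$, this accepts exactly the proposals in $V$.

**The output law.** The proposal is a deterministic function of its tail and retains that tail. An accepted proposal is thus uniform on a set $V'\subseteq V$ with $|V'|\ge(1-3/R)|V|$. Each trial accepts with probability at least $1/(2R)$.

Run $\lceil2R\log R\rceil$ trials in parallel and return the first accepted proposal, or any sequence if none is accepted. All trials fail with probability at most $1/R$. Consequently,

$$\mathrm{TV}(Q,P^F)\le\frac3R+\frac1R+(n+1)\eta\le\frac5R\le\delta.\qquad□$$

## D PROOFS OF THE MAIN STATEMENTS

**Proof of Theorem 3.1.** The spacing bound follows from (2), and part 2 is Proposition 4.3.

For part 1, draw a uniform $F$ and a denoiser from Proposition 4.1. By Theorem 4.2, the sampler outputs a valid prefix with probability at most $2/q$. Conditioned on $F$ being good, this probability is at most $4/q$. The same bound therefore holds for some good $F$ and some fixed denoiser.

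Under $P^F$, the prefix is valid with probability at least $1-(n+1)\eta$. Thus $\mathrm{TV}(Q,P^F)\ge1-5/q\ge1-1/n$. □

**Proof of Corollary 3.2.** For part 1, take $k=2$ and the largest $J$ with $n<H$. Then $n\ge H/3$ and $J=O(\log H)$.

For part 2, fix $J\ge2$ with $1/(J-1)\le a$ and take the largest $k$ with $n<H$. Then $n\ge H/2^{J-1}$ and $k\le H^a$. □

**Proof of Corollary 3.3.** The lower bound is Corollary 3.2. For the upper bounds we use Theorem 1.1 of Chen et al. (2026b), with its trade-off parameter set to $d^{-1/2}$:

> Let $P$ be a law on $\mathbb R^d$ with $\mathbb E\|X\|^2\le d$, and let $t_0,\tau\in(0,1)$. Write $s_t$ for the score of $P^{(t)}=P*\mathcal N(0,tI)$. Suppose that $t\,\mathbb E_{P^{(t)}}\|\widehat s_t-s_t\|^2\le\varepsilon_{\rm sc}^2$ for all $t\ge t_0$. With $\ell=O(\log(2d/(t_0\tau)))$, a sampler using at most $2\sqrt d\,\ell^6$ score queries has total variation distance at most $\tau+d^{1/4}\varepsilon_{\rm sc}\ell^3$ from $P^{(t_0)}$.

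An $\varepsilon$-optimal bidirectional denoiser gives the score estimate $\widehat s_t(y)=(\widehat m(y)-y)/t$. Each posterior variance has expectation at most $t$, because $Y_i$ itself estimates $X_i$ with that error. Tweedie's formula and (1) then give $\varepsilon_{\rm sc}\le\varepsilon\sqrt d$.

Take $t_0=\gamma^2/H^3$ and $\tau=H^{-2}$, so that $\ell$ is polylogarithmic in $H$. Rounding to $\mathcal A$ removes the remaining noise, except with probability at most $4/H^3$ per position. With $d=H$, we obtain $\widetilde O(\sqrt H)$ bidirectional passes and error $O(H^{-2}+H^{3/4}\varepsilon\ell^3)=o(1)$.

For the causal bound, generate positions in order. Given a clean prefix of positive probability, output $i$ is an $\varepsilon$-optimal denoiser for the conditional law of $X_i$. Apply the cited theorem with $d=1$ and round. This uses $\widetilde O(H)$ passes. Coupling with exact sequential sampling until the first disagreement bounds the error by $O(H^{-1}+H\varepsilon\ell^3)=o(1)$. □

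## E ADDITIONAL RELATED WORK

**Query complexity of diffusion sampling.** Chen et al. (2026a) obtain a nearly linear number of score queries with polylogarithmic dependence on the sampling error. Chen et al. (2026b) obtain the square-root bound and show that less accurate scores can require more queries. Theorem 3.1 holds at arbitrarily small positive error. Chen & Wang (2026) separate masked from Gaussian and uniform diffusion, with $\widetilde\Omega(H)$ against $\widetilde O(\sqrt H)$ passes. Their separation changes the corruption process. Ours keeps Gaussian noise and changes what each position can read.

**Parallel rounds.** Anari et al. (2024; 2025) give samplers with sublinearly many rounds from any-order marginals or bidirectional denoisers. Kou & Wang (2026) prove $\widetilde\Omega(H^{1/3})$ rounds for near-isotropic mixtures and $\Omega(H)$ rounds for boxes with exponentially separated scales. They allow polynomially many queries per round. Their mixture oracle suppresses later blocks when earlier ones look atypical, which mean-square accuracy permits. These bounds apply to bidirectional scores, so they do not separate the two kinds of denoiser.

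**Sources of the techniques.** The attention to conditional scales comes from Anonymous (2026). Random codebooks underlie the diffusion lower bounds of Xun & Price (2026). Hierarchies of random labels appear in proofs of sequential work (Cohen & Pietrzak, 2018). Appendix B combines a spine decomposition in the style of Lyons et al. (1995) with a compression argument in the style of Gennaro & Trevisan (2000). To our knowledge, the release schedule (4), the reduction to focused queries and the accounting in Lemma B.2 are new.
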